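# GAUSSIAN ANTICONCENTRATION IDENTITIES AND A SHORT PROOF OF ZHANG'S ERROR BOUNDS IN SLEPIAN'S THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of slightly stronger forms of Zhang's two error bounds in Slepian's comparison theorem. They concern Gaussian vectors in dimension $d\ge2$ with a common mean and positive marginal variances. The bound that is linear in the covariance difference requires pairwise correlations bounded away from $\pm1$. It follows from identities that express weighted derivatives of a nonsingular Gaussian distribution function as expectations of polynomials over disjoint sets. The square-root bound needs no condition on the correlations and is obtained by adding noise until Slepian's inequality applies. The identities also bound mixed derivatives in any number of distinct variables, with determinants as weights. An example shows that the third-order inequality stated by Zhang with partial-correlation weights does not hold.

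**MATHEMATICS SUBJECT CLASSIFICATION 2020**

Primary 60E15; Secondary 60G15

**KEYWORDS**

Anticoncentration, Slepian's inequality, Gaussian maximum, normal cone

## 1. INTRODUCTION

Consider Gaussian vectors $X$ and $Y$ in $\mathbb R^d$ with the same mean $\mu$, and write

$$\mathrm{Err}(t)=\mathbb P\Big\{\max_{i\le d}Y_i\le t\Big\}-\mathbb P\Big\{\max_{i\le d}X_i\le t\Big\}.$$

Slepian [12] showed that $\mathrm{Err}(t)\le0$ if the variances agree and no covariance of $Y$ exceeds the corresponding covariance of $X$. Bounds in terms of the largest covariance difference were obtained for expected maxima in [1] and for distribution functions in [2, 3]. Zhang [13, Theorem 1] found two bounds for $\mathrm{Err}(t)$ with explicit constants, the second of which contains Slepian's inequality. We prove his theorem in the following form.

**Theorem 1.** *Let $X$ and $Y$ be Gaussian vectors in $\mathbb R^d$, $d\ge2$, with common mean $\mu$ and $\sigma_i=\sqrt{\mathrm{Var}(X_i)\wedge\mathrm{Var}(Y_i)}>0$. Put*

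$$\Delta_{i,j}=\frac{\mathrm{Cov}(Y_i,Y_j)-\mathrm{Cov}(X_i,X_j)}{\sigma_i\sigma_j},\qquad \Delta_+^{\rm cross}=\max_{i<j}(\Delta_{i,j})_+,\qquad \Delta^{\rm diag}=\max_i|\Delta_{i,i}|.$$

*Then, for every real $t$,*

$$\mathrm{Err}(t)\le(4\log d)\sqrt{(\Delta_+^{\rm cross}+\Delta^{\rm diag})/2}.\tag{1.1}$$

*If $\rho^*=\max_{i<j}|\mathrm{Corr}(X_i,X_j)|\vee|\mathrm{Corr}(Y_i,Y_j)|<1$, then, with $\nu_*(t)=1\vee\max_i|t-\mu_i|/\sigma_i$,*

$$\mathrm{Err}(t)\le\frac{\Delta_+^{\rm cross}\vee\Delta^{\rm diag}}{1-\rho^*}\,\min\big\{4\log d,\ (\nu_*(t)+1)^2\big\}.\tag{1.2}$$

The covariance matrices may be singular. Zhang's first bound is (1.1) with the extra term $\max_{i\le j}|\Delta_{i,j}|/(2\log d)$ under the square root. His second bound is

$$\Big(2\,\frac{\Delta_+^{\rm cross}\vee\Delta^{\rm diag}}{1-\rho^*}+\frac{\Delta^{\rm diag}}2\Big)\min\big\{2\log d,\ (\nu_*(t)+1)^2\big\},$$

which is at least the right-hand side of (1.2). For $\rho^*=1$ it is infinite unless $\Delta_+^{\rm cross}=\Delta^{\rm diag}=0$, and then (1.1) gives $\mathrm{Err}(t)\le0$. Thus Theorem 1 contains all of [13, Theorem 1].

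The difficulty in (1.2) is to bound a sum of mixed second derivatives of a Gaussian distribution function. These derivatives are integrals over faces of an orthant, and the established method, due to Nazarov [10] in first order, attaches disjoint exterior sets to the faces. Zhang builds such sets from conditional ranks, bounds their probabilities through Mills' ratio, and solves a constrained optimization problem. Exterior sets for faces of higher codimension also appear in Fang, Koike, Liu and Zhao [7] and in Gao and Zhang [8, Lemma 28].

The closest recent results are those of Chernozhukov and Koike [5, Proposition 5], who adapt an argument of Lopes and Masini, and of Chernozhukov, Chetverikov, Kato and Koike [4, Lemma 12]. They integrate over exterior neighborhoods of the faces and obtain comparisons that are linear in a two-sided covariance discrepancy, with unspecified absolute constants.

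We also use exterior sets, namely the full normal cones. The simplification is that a quadratic polynomial, integrated over such a set, gives the required derivative *exactly*, by the fundamental theorem of calculus. The sum of the derivatives is then a single expectation. No choice of neighborhood, truncation or optimization is needed, and the explicit constant comes directly from $\mathbb E\max_iZ_i^2$. For (1.1), the proof in [13] interpolates a smooth cutoff of a smooth maximum and estimates the resulting derivatives. We replace this with one application of Slepian's inequality after adding noise. Equalizing variances by added noise is a classical device; see [9, Section 3.3].

Section 2 contains the identities and the anticoncentration bounds, which take the place of the intermediate Theorems 2–4 of [13]. Section 3 proves Theorem 1. Section 4 treats higher orders and is not needed for that proof.

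Throughout, $[d]=\{1,\dots,d\}$, inequalities between vectors are coordinatewise, and $a_+=a\vee0$. For $I\subseteq[d]$, $x_I$ is a subvector and $R_I$ a principal submatrix.

## 2. FIRST- AND SECOND-ORDER ANTICONCENTRATION

Let $Z\sim N(0,R)$, where $R=(\rho_{i,j})$ is a nonsingular correlation matrix. Let $p$ be the density of $Z$, and let $G(x)=\mathbb P\{Z\le x\}$. Subscripts on $G$ denote partial derivatives.

**Theorem 2.** *Let $d\ge2$, let $R$ be a nonsingular correlation matrix, and let $x\in\mathbb R^d$ and $\nu\ge1\vee\max_i|x_i|$. Then*

$$\sum_iG_i(x)\le\mathbb E\max_i(Z_i)_+\le\sqrt{2\log d},\tag{2.1}$$

$$\sum_i|x_i|\,G_i(x)+\sum_{i<j}(1-\rho_{i,j}^2)\,G_{i,j}(x)\le\min\{4\log d,\ (\nu+1)^2\}.\tag{2.2}$$

Inequality (2.1) is a known form of Nazarov's inequality; see [5, Theorem 1] and [13, Theorem 2]. We include its proof, since it comes with that of (2.2). It will be used as follows.

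**Corollary 1.** *If $W$ is a Gaussian vector in $\mathbb R^d$, $d\ge2$, with all variances at least $1$, then for all $x,y\in\mathbb R^d$,*

$$\mathbb P\{W\le y\}-\mathbb P\{W\le x\}\le\sqrt{2\log d}\,\max_i(y_i-x_i)_+.$$

Indeed, in the nonsingular case, (2.1) and standardization bound the derivative of $h\mapsto\mathbb P\{W_i\le x_i+h\ \forall i\}$ by $\sqrt{2\log d}$. In the singular case, add independent $N(0,\varepsilon I_d)$ noise and let $\varepsilon\downarrow0$. The probabilities converge because the marginals of $W$ have no atoms.

To prove Theorem 2, fix $x$. For nonempty $I\subseteq[d]$, define

$$F_I=\{w\le x:\ w_I=x_I\},\qquad \Lambda_I=\{\lambda:\ \lambda_i>0\text{ for }i\in I,\ \lambda_k=0\text{ for }k\notin I\},$$

$$A_I=\{w+R\lambda:\ w\in F_I,\ \lambda\in\Lambda_I\}.$$

Integrals over $F_I$ and $\Lambda_I$ are taken in their free coordinates, and integration over $F_{[d]}$ means evaluation at $x$. Differentiating $G$ once in each $x_i$, $i\in I$, gives

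$$G_I(x)=\int_{F_I}p(w)\,dw\ge0.$$

We write $\mathbb E[\,\cdot\,;A]$ for expectation over the event $\{Z\in A\}$.

**Lemma 1.** *The sets $A_I$ are pairwise disjoint. For all $i$ and all $j\ne i$,*

$$\begin{aligned}G_i(x)&=\mathbb E[Z_i;A_{\{i\}}],\\ x_iG_i(x)&=\mathbb E[Z_i^2-1;A_{\{i\}}],\\ (1-\rho_{i,j}^2)\,G_{i,j}(x)&=\mathbb E[Z_iZ_j-\rho_{i,j};A_{\{i,j\}}].\end{aligned}\tag{2.3}$$

*Proof.* Disjointness is the usual uniqueness argument for a linear complementarity problem [6]. If $w+R\lambda\in A_I$ equals $w'+R\lambda'\in A_{I'}$, then

$$(\lambda-\lambda')^\top R(\lambda-\lambda')=(\lambda-\lambda')^\top(w'-w)=\lambda^\top(w'-x)+\lambda'^\top(w-x)\le0.$$

Hence $\lambda=\lambda'$ and $I=I'$.

The affine substitution $z=w+R\lambda$ is block triangular in $(\lambda_I,w_{I^c})$, with determinant $\det R_I$. Thus, for every polynomial $f$,

$$\mathbb E[f(Z);A_I]=\det R_I\int_{F_I}\int_{\Lambda_I}(fp)(w+R\lambda)\,d\lambda\,dw.\tag{2.4}$$

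Since $R\nabla p(z)=-z\,p(z)$, we have, for all $i,j\in I$,

$$-\frac{\partial p(z)}{\partial\lambda_i}=z_i\,p(z),\qquad \frac{\partial^2p(z)}{\partial\lambda_i\,\partial\lambda_j}=(z_iz_j-\rho_{i,j})\,p(z).\tag{2.5}$$

By the fundamental theorem of calculus, the inner integral in (2.4) equals $p(w)$, $x_ip(w)$ and $p(w)$, respectively, in the three cases of (2.3). Integration over $F_I$ completes the proof. ∎

*Proof of Theorem 2.* Denote the left-hand side of (2.2) by $S$. Summing (2.3) over the disjoint sets gives

$$\sum_iG_i(x)\le\mathbb E\max_i(Z_i)_+,\qquad S\le1+\mathbb E\max_iZ_i^2.$$

For independent standard normals $\xi,\xi'$, the sum $\xi^2+\xi'^2$ is exponential with mean $2$. So, for $c\ge0$,

$$\mathbb E(\xi^2-c)_+\le\tfrac12\,\mathbb E(\xi^2+\xi'^2-c)_+=e^{-c/2}.$$

Take $c=2\log(d/2)$ and use $\max_ia_i\le c+\sum_i(a_i-c)_+$. This gives $\mathbb E\max_iZ_i^2\le c+2$ and, by symmetry, $\mathbb E\max_i(Z_i)_+^2\le c+1\le2\log d$. The latter proves (2.1). The former gives $S\le c+3\le4\log d$ for $d\ge3$. For $d=2$ we have $S<1<4\log2$, because $|x_i|G_i(x)\le|x_i|e^{-x_i^2/2}/\sqrt{2\pi}<1/4$ and $(1-\rho_{1,2}^2)p(x)\le1/(2\pi)$.

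It remains to show that $S\le a^2$, where $a=\nu+1\ge2$. Let $m=|I|\le2$ and $r=\sum_i\lambda_i$. On $F_I\times\Lambda_I$,

$$p(w+R\lambda)=p(w)\,e^{-\lambda^\top x-\lambda^\top R\lambda/2}\ge p(w)\,e^{-\nu r-r^2/2}\ge p(w)\,e^{-ar}(1+r-r^2/2).$$

Moreover,

$$\int_{\Lambda_I}e^{-ar}(1+r-r^2/2)\,d\lambda=a^{-m}\Big(1+\frac ma-\frac{m(m+1)}{2a^2}\Big)\ge a^{-m}.$$

Hence (2.4) with $f=1$ gives $\det(R_I)\,G_I(x)\le a^m\,\mathbb P\{Z\in A_I\}$. Since $|x_i|\le a$ and the sets are disjoint, $S\le a^2$. ∎

## 3. COMPARISON OF DISTRIBUTION FUNCTIONS

We first recall Slepian's interpolation, writing $G(x;R)$ to show the dependence on $R$. Differentiating the characteristic function gives Plackett's identity [11], $\partial p/\partial\rho_{i,j}=\partial^2p/\partial z_i\partial z_j$ for $i<j$. Let $R(s)=(1-s)R(0)+sR(1)$ join two nonsingular correlation matrices, and let $x(s)$ be a smooth path. Then

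$$\frac d{ds}G(x(s);R(s))=\sum_ix_i'(s)\,G_i+\sum_{i<j}\big(\rho_{i,j}(1)-\rho_{i,j}(0)\big)\,G_{i,j},\tag{3.1}$$

with the derivatives evaluated at $(x(s);R(s))$. Singular matrices are handled by

$$G(x;R)=\lim_{\varepsilon\downarrow0}G\big(x;(1-\varepsilon)R+\varepsilon I_d\big),\tag{3.2}$$

which again holds because the marginals have no atoms. Since $G_{i,j}\ge0$, a constant path $x(s)$ yields Slepian's inequality: for fixed means and fixed positive variances, a Gaussian joint distribution function is nondecreasing in the covariances.

*Proof of Theorem 1.* Put $U_i=(X_i-\mu_i)/\sigma_i$, $V_i=(Y_i-\mu_i)/\sigma_i$ and $y_i=(t-\mu_i)/\sigma_i$. All variances of $U$ and $V$ are at least $1$, and

$$\mathrm{Cov}(V_i,V_j)-\mathrm{Cov}(U_i,U_j)=\Delta_{i,j},\qquad \mathrm{Err}(t)=\mathbb P\{V\le y\}-\mathbb P\{U\le y\}.$$

*Proof of (1.1).* Let $\xi_0,\dots,\xi_d$ be independent standard normals, independent of $U$ and $V$. Add common noise to $U$ and independent noise to $V$:

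$$U_i'=U_i+\xi_0\sqrt{\Delta_+^{\rm cross}+(\Delta_{i,i})_+},\qquad V_i'=V_i+\xi_i\sqrt{\Delta_+^{\rm cross}+(-\Delta_{i,i})_+}.$$

Then $\mathrm{Var}(U_i')=\mathrm{Var}(V_i')$ and $\mathrm{Cov}(V_i',V_j')\le\mathrm{Cov}(U_i',U_j')$. By Slepian's inequality, $\mathbb P\{V'\le y\}\le\mathbb P\{U'\le y\}$.

Let $\eta=\Delta_+^{\rm cross}+\Delta^{\rm diag}$ and $L=\sqrt{2\log d}>1$. Every noise coefficient is at most $\sqrt\eta$. Corollary 1, applied conditionally on the noise, and the second inequality in (2.1) give

$$\begin{aligned}\mathrm{Err}(t)&\le\big(\mathbb P\{V\le y\}-\mathbb P\{V'\le y\}\big)+\big(\mathbb P\{U'\le y\}-\mathbb P\{U\le y\}\big)\\&\le L\sqrt\eta\,\Big(\mathbb E\max_{i\in[d]}(\xi_i)_++\mathbb E(-\xi_0)_+\Big)\le L\sqrt\eta\,\Big(L+\frac1{\sqrt{2\pi}}\Big)\le L^2\sqrt{2\eta}.\end{aligned}$$

The last step uses $1/\sqrt{2\pi}<\sqrt2-1$. This is (1.1).

*Proof of (1.2).* Let $D=\Delta_+^{\rm cross}\vee\Delta^{\rm diag}$. Let $R(0)$ and $R(1)$ be the correlation matrices of $U$ and $V$, and let $u_i$ and $v_i$ be the standard deviations of $U_i$ and $V_i$. One of $u_i^2,v_i^2$ is $1$ and the other is $1+|\Delta_{i,i}|$.

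For $i<j$, the numbers $\alpha=u_iu_j$ and $\beta=v_iv_j$ are at least $1$, so $\alpha+\beta-2\le\alpha\beta-1\le D$. Since $\Delta_{i,j}=\beta\rho_{i,j}(1)-\alpha\rho_{i,j}(0)$,

$$\rho_{i,j}(1)-\rho_{i,j}(0)=\Delta_{i,j}-(\beta-1)\rho_{i,j}(1)+(\alpha-1)\rho_{i,j}(0)\le(1+\rho^*)D.$$

This upper bound and the bound $|\rho_{i,j}(s)|\le\rho^*$ are preserved by the perturbation in (3.2). We use nothing else about $R(0)$ and $R(1)$, so we may assume that they are nonsingular. The two bounds imply

$$\rho_{i,j}(1)-\rho_{i,j}(0)\le\frac D{1-\rho^*}\big(1-\rho_{i,j}(s)^2\big).$$

Take $x_i(s)=y_i/(u_i^{1-s}v_i^s)$. Then $|x_i(s)|\le\nu_*(t)$ and

$$|x_i'(s)|=\tfrac12\log(1+|\Delta_{i,i}|)\,|x_i(s)|\le D\,|x_i(s)|.$$

By (3.1) and (2.2),

$$\frac d{ds}G(x(s);R(s))\le\frac D{1-\rho^*}\min\big\{4\log d,\ (\nu_*(t)+1)^2\big\}.$$

Since $\mathrm{Err}(t)=G(x(1);R(1))-G(x(0);R(0))$, integration over $[0,1]$ gives (1.2). ∎

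## 4. ANTICONCENTRATION IN HIGHER ORDER

The argument of Lemma 1 applies to index sets of any size. We keep the notation of Section 2, and $C_m$ denotes constants depending only on $m$.

**Theorem 3.** *Let $R$ be a nonsingular correlation matrix and let $1\le m\le d$. Let $b_I$, $|I|=m$, be positive numbers with ordered values $b_{(1)}\le b_{(2)}\le\cdots$. Then*

$$\sup_x\sum_{|I|=m}\frac{\det R_I}{b_I}\,G_I(x)\le C_m\max_{1\le k\le\binom dm}\frac{(1+\sqrt{2\log k})^m}{b_{(k)}}.$$

Theorem 5 of [13] states an inequality of this form with other weights. To describe them for $m=3$, let $\tau(\rho)=1\wedge\sqrt{(1-\rho)/(1+\rho)}$ and

$$t_i=\min_{k\ne i}\tau(\rho_{i,k}),\qquad t_{i,j}=\min_{k\ne i,j}\tau\big(\mathrm{Corr}(Z_j,Z_k\mid Z_i)\big).$$

With all $b_I=1$, that statement would give

$$T(R):=\sum_{i<j<k}t_i\,t_{i,j}\,\big(\det R_{\{i,j,k\}}\big)^{1/2}\,G_{i,j,k}(0)=O\big((\log d)^{3/2}\big).$$

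This is false.

**Proposition 1.** *There is a constant $c>0$ such that, for every sufficiently large $d$, some nonsingular $d\times d$ correlation matrix satisfies $T(R)\ge c\,d^{1/6}$.*

The step that fails in [13] is the rescaling of the iterated integral preceding its equation (4.26). For $m=3$ the Jacobian is $t_i^2t_{i,j}$ rather than $t_it_{i,j}$. This does not affect [13, Theorem 1]. Theorems 6 and 7 of [13] are derived from Theorem 5 there, and we do not decide whether they hold in order three or higher.

*Proof of Theorem 3.* Iterating (2.5) gives

$$\prod_{i\in I}\Big(-\frac{\partial}{\partial\lambda_i}\Big)p(z)=H_I(z)\,p(z),$$

where $H_I$, the Wick product, is a polynomial of degree $m$ in $z_I$ with coefficients bounded by $C_m$. By (2.4) and the fundamental theorem of calculus,

$$\det(R_I)\,G_I(x)=\mathbb E[H_I(Z);A_I].$$

Enumerate the index sets so that $b_{I_k}=b_{(k)}$. Put $L_k=1+\sqrt{2\log k}$ and $M=\max_k\max_{i\in I_k}|Z_i|/L_k$. Then $|H_{I_k}(Z)|\le C_mL_k^m(1+M)^m$. By disjointness, the sum in the theorem is at most $C_m\mathbb E(1+M)^m\max_k(L_k^m/b_{(k)})$. Finally, for $u\ge2$,

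$$\mathbb P\{M>u\}\le2m\,e^{-u^2/2}\sum_{k\ge1}k^{-u^2}\le4m\,e^{-u^2/2},$$

so $\mathbb E(1+M)^m\le C_m$. ∎

*Proof of Proposition 1.* Choose $q_1,\dots,q_d$ independently and uniformly on the unit sphere of $\mathbb R^3$. Almost surely no four are coplanar and all pairwise distances differ. Given these points, let $Z_i=(\xi+q_i^\top g)/\sqrt2$, where $(\xi,g)\sim N(0,I_4)$. Any four of the $Z_i$ have a nonsingular covariance matrix, and for $|I|=3$,

$$(\det R_I)^{1/2}\,G_I(0)=(2\pi)^{-3/2}\,\mathbb P\{Z_l\le0\ \forall l\notin I\mid Z_I=0\}.\tag{4.1}$$

The conditional variances here are positive. Hence (4.1), $t_i$ and $t_{i,j}$ are continuous under the perturbation in (3.2), and it suffices to show that $\mathbb E\,T(R)\ge c\,d^{1/6}$ for this random matrix $R$ of rank four.

Given $Z_I=0$, the function $q\mapsto\xi+q^\top g$ is a standard normal multiple of a fixed affine function vanishing at the three points indexed by $I$. If those points span a facet of the convex hull of $q_1,\dots,q_d$, the conditional probability in (4.1) is therefore $1/2$.

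Fix $i$. Let $q_j$ be the nearest neighbor of $q_i$, and let $r=\|q_j-q_i\|$. The smaller spherical cap having $q_i$ and $q_j$ as opposite boundary points contains no other $q_l$. Thus $[q_i,q_j]$ is an edge of the hull, and for some $k$ the quantity (4.1) with $I=\{i,j,k\}$ equals $(2\pi)^{-3/2}/2$.

Next we bound the weights. Put $e_l=(q_l-q_i)/\|q_l-q_i\|$. Given $Z_i$, the vector $g$ has covariance $B^2=I_3-q_iq_i^\top/2$, where $B$ is symmetric with eigenvalues in $[1/\sqrt2,1]$. Hence $\mathrm{Corr}(Z_j,Z_l\mid Z_i)=f_j^\top f_l$, where $f_l=Be_l/\|Be_l\|$, and $\|e_j-e_l\|\le2\sqrt2\,\|f_j-f_l\|$. Since $\tau(\rho)\ge\sqrt{(1-\rho)/2}$ and $1-\rho_{i,l}=\|q_i-q_l\|^2/4$, we obtain

$$t_i\ge r/3,\qquad t_{i,j}\ge\min_{l\ne i,j}\|e_j-e_l\|/6.\tag{4.2}$$

A cap of chordal radius $h\le2$ has area $\pi h^2$. With $\delta=d^{-1/3}/2$ and $d$ large, it follows that

$$\mathbb P\{r<d^{-1/2}\}\le1/4,\qquad \mathbb P\{r>\delta\}=(1-\delta^2/4)^{d-1}\le1/4.$$

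The direction $e$ from $q_i$ to a uniform point $q$ satisfies $\|q-q_i\|=2|e^\top q_i|$, so it has density $|e^\top q_i|/\pi$ on a hemisphere. If $r\le\delta$, this density is at most $3\delta/(2\pi)$ on the cap $\|e-e_j\|\le\delta$, which therefore has probability at most $3\delta^3/2$. Given $q_i$, $j$ and $q_j$ with $r\le\delta$, each remaining point is uniform outside a cap of probability at most $1/4$. The conditional probability that $\|e_l-e_j\|\le\delta$ for some $l\ne i,j$ is thus at most $2d\delta^3=1/4$.

By (4.2), with probability at least $1/4$ we have $t_it_{i,j}\ge d^{-5/6}/36$. Summing over $i$, the analogue of $T(R)$ taken over all ordered triples of distinct indices has expectation at least a constant times $d^{1/6}$. By exchangeability, the increasing triples contribute one sixth of that expectation. ∎
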